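# Principal Component Analysis by Model Neurons with Slow Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oja's learning rule for $k$ linear neurons is modified so that its stabilizing feedback is a running average with time constant $\tau$, and the averaged differential equation is analyzed. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the input correlation matrix, with $\lambda_k>\lambda_{k+1}$. It is shown that convergence to the principal subspace retains its full domain of attraction if and only if $\tau(\lambda_1-\lambda_k)\le1$. For longer memories, the number of components retained from generic small initial weights is determined exactly by ranking the numbers $\lambda_i-m/\tau$, $m=0,1,\dots$, provided there is no tie between ranks $k$ and $k+1$.

**Key words:** Neuron models – Synaptic plasticity – Principal subspace – Global stability

## 1. Introduction

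Hebbian growth of synapses needs a counteracting mechanism. In the model of Oja (1982), a neuron with weight vector $z$ responds to an input $x$ with $\eta=z^Tx$ and changes its weights by

$$\Delta z=\gamma(\eta x-\eta^2z),\tag{1}$$

where $\gamma$ is a small gain. With $C=E\{xx^T\}$, the averaged equation is

$$\dot z=Cz-(z^TCz)z.\tag{2}$$

Oja's theorem states that if the largest eigenvalue of $C$ is simple, with unit eigenvector $c$, then $z(t)$ tends to $c$ or $-c$ according as $c^Tz(0)$ is positive or negative. Both limits are exponentially stable.

This theorem has been extended in several directions. Oja and Karhunen (1985) treated the stochastic iteration, and Chou and Wang (2020) obtained rates for (1). The version for $k$ neurons (Oja, 1989) was analyzed globally by Yan et al. (1994) and Chen et al. (1998), and for nonsymmetric matrices by Tsuzuki and Ohki (2025). In all of these works the stabilizing feedback follows the output instantaneously.

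A cell is more likely to measure its activity over a period of time, as in the model of Bienenstock et al. (1982), and the length of this period can decide stability (Zenke et al., 2013). Learning rules with a separate dynamic estimate of the output variance also occur in signal processing (Möller and Könies, 2004). The closest global results with a second time scale concern a different network, with plastic lateral inhibition. Pehlevan et al. (2018) found its linear stability limits. Centorrino et al. (2025) studied infinitely separated time scales, and Lipshutz and Lipshutz (2026) proved convergence from almost every initial state for equal time scales.

Here we remove the assumption of instantaneous feedback from Oja's theorem and from its $k$-neuron extension. Theorem 1 gives the exact limit on the memory up to which the conclusion, including the domain of attraction, remains true. For $k\ge2$ and $\lambda_1>\lambda_k$, this limit lies strictly below the linear stability limit. Theorem 2 shows which components are learned beyond it, for generic small initial weights and apart from ties. Both theorems concern the averaged equation, as Oja's does. The case of zero memory is known; we know of no earlier global analysis of the $k$-neuron equation with positive memory.

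## 2. A Learning Law with Slow Feedback

Let the weight vectors of $k\le n$ neurons be the columns of an $n\times k$ matrix $Z$, and let $y=Z^Tx$ be the output vector. We replace the instantaneous product $yy^T$ in the feedback term by a running average $\Theta$:

$$\Delta Z=\gamma(xy^T-Z\Theta),\qquad \Delta\Theta=\frac{\gamma}{\tau}(yy^T-\Theta).\tag{3}$$

The average extends over about $\tau/\gamma$ inputs. For $k=1$, the only change from (1) is that $\eta^2$ is smoothed in time. Averaging over the inputs leads to

$$\dot Z=CZ-Z\Theta,\qquad \tau\dot\Theta=Z^TCZ-\Theta,\tag{4}$$

where $\Theta$ is a symmetric $k\times k$ matrix. We allow $\tau=0$, meaning $\Theta=Z^TCZ$. Then (4) is Oja's subspace equation, which is (2) for $k=1$.

Throughout, $C$ is positive semidefinite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $c_1,\dots,c_n$. We put $\lambda_{n+1}=0$ and write $|\cdot|$ for the Frobenius norm. The row vectors $w_i=c_i^TZ$ satisfy

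$$\dot w_i=w_i(\lambda_iI-\Theta),\qquad Y:=Z^TCZ=\sum_i\lambda_iw_i^Tw_i.\tag{5}$$

No length of memory causes unbounded growth.

**Lemma 1.** *For every $\tau\ge0$, the solutions of (4) exist for all $t\ge0$. Solutions starting in a bounded set remain in a bounded set.*

*Proof.* Let $a=\lambda_1+1$ and $V=\operatorname{tr}Y+\tau|\Theta-aI|^2$. By (5), $\operatorname{tr}\dot Y\le2\lambda_1\operatorname{tr}Y-2\operatorname{tr}Y\Theta$. Hence

$$\dot V\le-2\operatorname{tr}Y-2\operatorname{tr}[(\Theta-aI)\Theta]\le-2\operatorname{tr}Y-|\Theta-aI|^2+ka^2\le-\frac{V}{1+\tau}+ka^2.$$

This bounds $\Theta$ and all $w_i$ with $\lambda_i>0$. For $\tau>0$ we have $\Theta(t)\succeq e^{-t/\tau}\Theta(0)$, so $\lambda_i=0$ implies $|w_i(t)|\le e^{\tau|\Theta(0)|}|w_i(0)|$. For $\tau=0$ such a row is nonincreasing in norm. ∎

## 3. Asymptotic Analysis

Put $U=[c_1,\dots,c_k]$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $g=\lambda_k-\lambda_{k+1}$. The equilibria at which the weights form an orthonormal basis of the principal subspace are

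$$\mathcal E=\{(UO,\;O^T\Lambda O):O^TO=I_k\}.$$

**Theorem 1.** *In (4), let $\lambda_k>\lambda_{k+1}$ and $\tau\ge0$.*

*(a) Suppose $\tau(\lambda_1-\lambda_k)\le1$. A solution converges to a point of $\mathcal E$ if and only if $\det U^TZ(0)\ne0$. In the limit, $\det O$ has the sign of this determinant. The distance to the limit is $O(e^{-\alpha t})$ for every $\alpha<\min\{g,1/(2\tau)\}$.*

*(b) Suppose $\kappa=\lambda_1-\lambda_k-1/\tau>0$. There is a nonempty open set of initial values with $\det U^TZ(0)\neq0$ for which the smallest singular value of $Z(t)$ is $O(e^{-\kappa t})$. For almost every $(Z_0,\Theta_0)$, this set contains $(\varepsilon Z_0,\Theta_0)$ for all sufficiently small $\varepsilon>0$.*

*(c) The set $\mathcal E$ is exponentially stable if $\tau(\lambda_1-\lambda_k)^2<\lambda_1+\lambda_k$, which includes case (a). It is unstable if the opposite strict inequality holds.*

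*Proof. Step 1: change of variables.* The matrix $A=U^TZ$ satisfies $\dot A=\Lambda A-A\Theta$, so

$$\frac{d}{dt}\det A=(\operatorname{tr}\Lambda-\operatorname{tr}\Theta)\det A.$$

Thus the sign of $\det A$ is constant. This proves the necessity and the sign assertion in (a). From now on let $\det A\ne0$, and define

$$N=AA^T,\quad B=A\Theta A^{-1},\quad D=B-\Lambda,\quad F=ZA^{-1}-U,\quad R=F^TCF.$$

Then $U^TF=0$ and

$$\dot F=CF-F\Lambda.\tag{6}$$

In the eigenbasis, the entries of $F$ have exponents $\lambda_l-\lambda_j$ with $l>k\ge j$. Hence $|F(t)|\le e^{-gt}|F(0)|$, and both $R$ and $\dot R$ are $O(e^{-2gt})$.

From $Z=(U+F)A$ we get $Y=A^T(\Lambda+R)A$. Also,

$$\dot A=-DA,\qquad \dot N=-DN-ND^T.\tag{7}$$

Differentiation of $B$ gives

$$\dot B=(\Lambda-B)B-B(\Lambda-B)+A\dot\Theta A^{-1}.$$

The terms quadratic in $B$ cancel. Therefore the entries of $D$ obey linear equations driven by $N$:

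$$\tau\dot D_{ij}=-\kappa_{ij}D_{ij}+\lambda_j(N-I)_{ij}+(NR)_{ij},\qquad \kappa_{ij}=1-\tau(\lambda_i-\lambda_j).\tag{8}$$

By Lemma 1, $A$, $N$ and $\Theta$ are bounded.

*Step 2: a Lyapunov function.* Assume $\tau(\lambda_1-\lambda_k)\le1$. Then all $\kappa_{ij}$ are nonnegative, and $\kappa_{ij}\ge1$ for $i\ge j$. Since $\lambda_k>0$, we may define

$$H=\operatorname{tr}N-\log\det N-k+\tau\sum_{i,j}\frac{D_{ij}^2}{\lambda_j}\ \ge0.\tag{9}$$

By (7) and the symmetry of $N$, the derivative of $\operatorname{tr}N-\log\det N$ is $-2\sum D_{ij}(N-I)_{ij}$. It cancels against the middle term of (8), leaving

$$\dot H=-2\sum_{i,j}\frac{\kappa_{ij}}{\lambda_j}D_{ij}^2+2\sum_{i,j}\frac{D_{ij}(NR)_{ij}}{\lambda_j}.\tag{10}$$

We have $|D|\le\text{const}\,(1+H)$. For $\tau>0$ this follows from (9), and for $\tau=0$ the matrix $D=N(\Lambda+R)-\Lambda$ is bounded. The last sum in (10) is thus at most $\text{const}\,e^{-2gt}(1+H)$. By Gronwall's inequality $H$ is bounded, and hence so are $D$ and $N^{-1}$.

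Integrating (10) now shows that $\int_0^\infty D_{ij}^2\,dt<\infty$ for $i\ge j$. By (7) and (8), $\dot D$ is bounded, and for $\tau>0$ so is $\ddot D$. Barbalat's lemma gives $D_{ij}\to0$ and $\tau\dot D_{ij}\to0$ for $i\ge j$. Then (8) gives $(N-I)_{ij}\to0$ for $i\ge j$, and by symmetry $N\to I$.

The matrix $T=BN=A\Theta A^T$ is symmetric. Consequently

$$D-D^T=B(I-N)-(I-N)B^T\to0.$$

So the remaining entries of $D$ also tend to zero. We have shown that $(N,T,F)\to(I,\Lambda,0)$.

*Step 3: linearization.* For any $\tau>0$, the variables $(N,T,F)$ satisfy a closed system, consisting of (6) and

$$\begin{aligned}\dot N&=\Lambda N+N\Lambda-2T,\\ \dot T&=\Lambda T+T\Lambda-2TN^{-1}T+\tau^{-1}[N(\Lambda+R)N-T].\end{aligned}\tag{11}$$

At $(I,\Lambda,0)$, the linearization splits into (6) and one block for each pair $(N_{ij},T_{ij})$, $i\le j$. With $\sigma=\lambda_i+\lambda_j$, this block is

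$$\begin{pmatrix}\sigma&-2\\2\lambda_i\lambda_j+\sigma/\tau&-\sigma-1/\tau\end{pmatrix}.$$

Its eigenvalues solve

$$\tau s^2+s+q_{ij}=0,\qquad q_{ij}=\lambda_i+\lambda_j-\tau(\lambda_i-\lambda_j)^2.\tag{12}$$

For $\tau=0$ we substitute $T=N(\Lambda+R)N$ in the first line of (11), and (12) again gives the eigenvalues.

The polar decomposition $A=N^{1/2}O$ yields

$$Z=(U+F)N^{1/2}O,\qquad \Theta=O^TN^{-1/2}TN^{-1/2}O.$$

Hence, near $\mathcal E$, the distance to $\mathcal E$ is comparable to $|N-I|+|T-\Lambda|+|F|$. The ratio $(\lambda_i-\lambda_j)^2/(\lambda_i+\lambda_j)$ is largest for the pair $(1,k)$. If $q_{1k}>0$, all roots of (12) therefore have negative real parts. If $q_{1k}<0$, there is a positive root. This proves (c).

In case (a), $q_{ij}\ge\lambda_i+\lambda_j-|\lambda_i-\lambda_j|\ge2\lambda_k>g$. A nonreal root of (12) has real part $-1/(2\tau)$, and a real root satisfies $s=-q_{ij}-\tau s^2<-g$. The convergence in Step 2 thus occurs at every rate $\alpha<\min\{g,1/(2\tau)\}$.

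In particular, $D=TN^{-1}-\Lambda=O(e^{-\alpha t})$. By (7), $A$ converges at this rate to an orthogonal matrix $O$. Then $Z\to UO$ and $\Theta=A^{-1}BA\to O^T\Lambda O$ at the same rate, which proves (a).

*Step 4: loss of rank.* Let $\kappa>0$, so that $k\ge2$. The $(1,k)$ entry of (8) reads

$$\dot D_{1k}=\kappa D_{1k}+\tau^{-1}[N(\Lambda+R)]_{1k}.$$

It follows that

$$e^{-\kappa t}D_{1k}(t)\to\beta:=D_{1k}(0)+\frac1\tau\int_0^\infty e^{-\kappa s}[N(\Lambda+R)]_{1k}(s)\,ds.$$

By Lemma 1 and dominated convergence, $\beta$ is a continuous function of the initial value on $\{\det A\neq0\}$.

On the open set where $\beta\ne0$, the matrix $B=A\Theta A^{-1}$ grows at least like $e^{\kappa t}$. Since $A$ and $\Theta$ are bounded, so does $A^{-1}$. The smallest singular value of $Z=(U+F)A$ is therefore $O(e^{-\kappa t})$.

Finally, replacing $Z_0$ by $\varepsilon Z_0$ changes neither $D(0)$ nor $R(t)$. As $\varepsilon\to0$, $N(t)$ tends to zero for each $t$ and remains uniformly bounded. Hence $\beta\to D_{1k}(0)$. This is a rational function of $(Z_0,\Theta_0)$ which equals $(\Theta_0)_{1k}$ when $A(0)=I$, so it is nonzero almost everywhere. This proves (b). ∎

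For $k=1$ the condition in (a) always holds, so Oja's theorem remains true for every memory $\tau$. For several neurons, the admissible memory depends only on the spread of the $k$ variances to be learned. In the interval

$$\frac1{\lambda_1-\lambda_k}<\tau<\frac{\lambda_1+\lambda_k}{(\lambda_1-\lambda_k)^2},$$

the desired state is locally stable, yet generic small initial weights do not reach it.

Some ingredients have precedents. For $n=k=1$, Eq. (4) is a logistic equation with fading memory, and (9) is a classical function of Volterra type (cf. Wörz-Busekros, 1978). Lyapunov functions for the memoryless rules were studied by Plumbley (1995). The expression in (c) also occurs in the linear analysis of a whitening network by Pehlevan et al. (2018). The step that produces the global threshold is the passage to $A\Theta A^{-1}$, which gives the linear equations (8).

## 4. A General Approach to Long Memories

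We now ask which components are retained when the memory is too long. Assume $\tau>0$ and $\lambda_k>0$. To each index $a=(i,m)$, with $1\le i\le n$ and $0\le m<k$, assign the *degree* $m$ and the *level*

$$\nu_a=\lambda_i-m/\tau.$$

For a set $P$ of indices, let $\nu_P$ and $\deg P$ be the sums of its levels and its degrees.

We assume that there is **no tie at rank $k$**: there is a set $J$ of $k$ indices whose levels are strictly larger than all the others. If the eigenvalues are distinct, this excludes only finitely many values of $\tau$. The indices of degree zero in $J$ are $(1,0),\dots,(r,0)$ for some $r$ with $1\le r\le k$. All levels in $J$ are at least $\lambda_k>0$, so

$$\nu_P<\nu_J\quad\text{for every }P\ne J\text{ with at most }k\text{ elements}.\tag{13}$$

**Theorem 2.** *Let $\tau>0$ and $\lambda_k>0$, with no tie at rank $k$. There is an open set $\mathcal O$ of initial values with the following properties.*

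*(a) For almost every $(Z_0,\Theta_0)$, the point $(\varepsilon Z_0,\Theta_0)$ belongs to $\mathcal O$ for all sufficiently small $\varepsilon>0$.*

*(b) Every solution starting in $\mathcal O$ retains exactly the first $r$ components. That is, $c_i^TZ(t)\to0$ for $i>r$, while the $r$-th singular value of $[c_1,\dots,c_r]^TZ(t)$ has a positive lower limit.*

*(c) Along such a solution, $\int_0^t\operatorname{tr}Z^TCZ\,ds=\nu_Jt+O(1)$.*

*(d) If $r<k$, such a solution has no equilibrium among its limit points.*

The proof uses the row vectors $v_{(i,m)}=w_i\Theta^m$. We have

$$\tau\frac{d}{dt}\Theta^m=\sum_{p<m}\Theta^{m-1-p}Y\Theta^p-m\Theta^m.$$

Together with (5), this gives

$$\dot v_a=v_a(\nu_aI-\Theta)+\sum_bL_{ab}v_b,\tag{14}$$

where

$$L_{(i,m),(l,p)}=\tau^{-1}\lambda_l\,w_i\Theta^{m-1-p}w_l^T\quad\text{for }p<m,$$

and $L_{(i,m),(l,p)}=0$ for $p\ge m$. Thus, apart from terms of lower degree, $w_i\Theta^m$ behaves like the weight on an input of variance $\lambda_i-m/\tau$.

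Let $K$ be the matrix with rows $v_a$. For a set $P$ of $k$ indices, let $\Delta_P$ be the corresponding $k\times k$ minor of $K$. Differentiating row by row in (14), we obtain

$$\dot\Delta_P=(\nu_P-\operatorname{tr}\Theta)\Delta_P+\sum_{\deg Q<\deg P}L_{PQ}\Delta_Q.\tag{15}$$

Here $L_{PQ}=\pm L_{ab}$ if $Q$ arises from $P$ by replacing $a$ with $b$, and $L_{PQ}=0$ otherwise. All these coefficients are polynomials in $(Z,\Theta)$ which vanish at $Z=0$.

**Lemma 2.** *There are continuous functions $\phi_P(Z,\Theta)$, vanishing at $Z=0$, such that*

$$h=\Delta_J+\sum_{\deg P<\deg J}\phi_P\Delta_P\tag{16}$$

*satisfies $\dot h=(\nu_J-\operatorname{tr}\Theta)h$ along every solution.*

*Proof.* Set $\phi_J=1$, and set $\phi_P=0$ for all other $P$ with $\deg P\ge\deg J$. Define the remaining functions in order of decreasing degree by

$$\psi_P=\sum_{\deg Q>\deg P}\phi_QL_{QP},\qquad \phi_P(Z_0,\Theta_0)=\int_0^\infty e^{-(\nu_J-\nu_P)s}\,\psi_P(Z(s),\Theta(s))\,ds.$$

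The integral is taken along the solution starting at $(Z_0,\Theta_0)$. By (13), Lemma 1 and induction, it converges and is continuous. It vanishes for $Z_0=0$, because then $Z\equiv0$.

For every $P$, including those of degree at least $\deg J$, we have

$$\dot\phi_P=(\nu_J-\nu_P)\phi_P-\psi_P.$$

Differentiate $h=\sum_P\phi_P\Delta_P$ and use (15). The terms containing $L$ cancel, and the assertion follows. ∎

**Lemma 3.** *Suppose a solution is defined and bounded on the whole real line, and that*

$$\inf_{t\le0}\int_t^0(\operatorname{tr}\Theta-\nu_J)\,ds>-\infty.\tag{17}$$

*Then, at all times, $h=\Delta_J\ne0$ and $w_l=0$ for $l>r$.*

*Proof.* By the Cayley–Hamilton theorem, $K\Theta=\Gamma(t)K$ for a continuous matrix $\Gamma(t)$. So (14) has the form $\dot K=M(t)K$, and the row space $\mathcal V$ of $K$ is constant. Let $d\le k$ be its dimension.

Boundedness for negative times gives

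$$\Theta(t)=\frac1\tau\int_{-\infty}^te^{-(t-s)/\tau}Y(s)\,ds.$$

Every $w_l$ lies in $\mathcal V$, so $Y$ and $\Theta$ vanish on $\mathcal V^\perp$. In particular $d\ge1$, since $\Theta\equiv0$ would contradict (17).

After a constant orthogonal change of the output coordinates, the last $k-d$ columns of $K$ are zero and $\Theta=\operatorname{diag}(\Theta_1,0)$. The $d\times d$ minors of the first $d$ columns then satisfy (15), for sets of $d$ indices, because $\operatorname{tr}\Theta_1=\operatorname{tr}\Theta$.

Among these minors, take any $\Delta_P$ of least degree which is not identically zero. The sum in (15) vanishes for it. Hence $\Delta_P$ is never zero, and for $t\le0$

$$\log|\Delta_P(t)|=\log|\Delta_P(0)|+\int_t^0(\operatorname{tr}\Theta-\nu_J)\,ds+(\nu_J-\nu_P)|t|.$$

The left side is bounded above. By (17), $\nu_P\ge\nu_J$, and then (13) forces $P=J$.

Thus $d=k$, $\Delta_J$ never vanishes, and every other minor of degree at most $\deg J$ is identically zero. By (16), $h=\Delta_J$.

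For $l>r$, expand $w_l=v_{(l,0)}$ in the basis $\{v_a:a\in J\}$. By Cramer's rule the coefficients are $\pm\Delta_P/\Delta_J$, where $P$ arises from $J$ by replacing one index with $(l,0)$. These sets differ from $J$ and have degree at most $\deg J$. Hence all the coefficients vanish. ∎

*Proof of Theorem 2.* Let $\mathcal O=\{h\ne0\}$. The minors are homogeneous of degree $k$ in $Z$, so Lemma 2 gives

$$\varepsilon^{-k}h(\varepsilon Z_0,\Theta_0)\to\Delta_J(Z_0,\Theta_0)\qquad(\varepsilon\to0).$$

We check that the polynomial $\Delta_J$ is not zero. For each $i\le r$, the set $J$ contains exactly the indices $(i,0),\dots,(i,m_i-1)$ for some $m_i\ge1$, and $\sum m_i=k$. Take $\Theta_0$ diagonal with distinct entries. Let $w_1,\dots,w_r$ be the indicator vectors of disjoint blocks of sizes $m_1,\dots,m_r$. Then $\Delta_J$ is, up to sign, a product of nonzero Vandermonde determinants. This proves (a).

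Now consider a solution in $\mathcal O$. By Lemma 2,

$$\int_s^t(\operatorname{tr}\Theta-\nu_J)\,du=\log\frac{|h(s)|}{|h(t)|}.\tag{18}$$

By Lemma 1, $|h|$ is bounded above. We show that it is also bounded away from zero.

Suppose not. Then there are times $t_j\to\infty$ with

$$|h(t_j)|=\min_{0\le s\le t_j}|h(s)|\to0.$$

Shift the solution by $t_j$. A subsequence converges, uniformly on compact intervals, to a bounded solution on the whole real line with $h(0)=0$. By (18) and the choice of $t_j$, all the integrals in (17) are nonnegative for this limit solution. This contradicts Lemma 3.

The integrals (18) are therefore uniformly bounded for $0\le s\le t$. Since $\operatorname{tr}Y=\operatorname{tr}\Theta+\tau\operatorname{tr}\dot\Theta$, we obtain (c).

It also follows that (17) holds for every solution in the $\omega$-limit set. By Lemma 3, at every point of this compact set $w_l=0$ for $l>r$ and $\Delta_J\ne0$. The latter makes $w_1,\dots,w_r$ linearly independent, and (b) follows by compactness.

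If $r<k$, then $J$ contains both $(i,0)$ and $(i,1)$ for some $i$. At an equilibrium $w_i\Theta=\lambda_iw_i$, so these two rows are proportional and $\Delta_J=0$. This proves (d). ∎

The use of $h$ follows the idea of average Lyapunov functions in population dynamics (Hutson, 1984). Minors of matrices such as $K$ are familiar from the Toda flow (cf. Deift et al., 1983).

For distinct eigenvalues, counting the levels that are at least $\lambda_i$ gives

$$r=\max\Big\{i:\ \sum_{j\le i}\big(1+\lfloor\tau(\lambda_j-\lambda_i)\rfloor\big)\le k\Big\}.\tag{19}$$

For instance, take three neurons and eigenvalues $6,4,1$. From generic small weights they retain three components for $\tau\le1/5$, two for $1/5<\tau<1$, and one for $\tau>1$. The state with all three components is nevertheless locally stable for $\tau<7/25$.

The motion in (d) can be seen explicitly for $k=2$ and $\tau(\lambda_1-\lambda_2)>1$. Put $\theta=\lambda_1-1/\tau$ and $\omega=\sqrt{\theta/(2\tau)}$, and let

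$$u=(\cos\omega t,-\sin\omega t)^T,\qquad v=(\sin\omega t,\cos\omega t)^T.$$

Substitution shows that

$$Z=\sqrt{1+\theta/\lambda_1}\;c_1u^T,\qquad \Theta=\lambda_1uu^T+\theta vv^T+\omega(uv^T+vu^T)$$

solves (4). The two neurons take turns in representing the first component, and the second component is absent. The total output variance is $2\lambda_1-1/\tau$, in agreement with (c).

## 5. Discussion

A single neuron finds the principal component however slowly it measures its own activity. In a group of neurons, slow feedback allows a strong component to occupy several units, each further unit lowering its effective variance by $1/\tau$. Correct learning from all admissible initial states lasts exactly as long as the second level of the strongest component, $\lambda_1-1/\tau$, does not exceed $\lambda_k$.

Several questions have been left aside. We have not analyzed the stochastic iteration (3), nor memories other than the exponential one. Theorem 2 does not cover ties at rank $k$. When $r<k$, it does not describe the limiting motion in detail, and its genericity statement does not include a scalar initial matrix $\Theta_0$. Finally, for $k>1$ the rule (3), like Oja's subspace rule, uses the weights of other neurons, so it does not by itself provide a local circuit.
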